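# Capturing an invisible drunk robber takes order $n\log\log n$ turns in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Cops and Robbers games with randomness, the robber is often drunk, meaning that she performs a simple random walk. A cop who sees her captures her in expected time at most $n+o(n)$ on every connected graph with $n$ vertices. In the rescue problems that motivate these games, however, she is invisible. The worst-case expected capture time was then only known to lie between the orders $n$ and $n\log n$. We prove that it is $\Theta(n\log\log n)$. More generally, it is $\Theta(\frac nk\log\log n)$ for $k\le ne^{-\sqrt{\log n}}$ cops. We also determine how many cops are needed, in the worst case, to find her within $T$ turns with probability $p$. For $T\ge e^{2\sqrt{\log n}}$ and $0<p\le 1-1/n$, this number has order $\lceil \frac nT\log\log n\cdot\log\frac1{1-p}\rceil$.

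## 1 Introduction

The game of Cop and Robber goes back to Quilliot [12] and to Nowakowski and Winkler [11]. Two players move in turn along the edges of a graph, each sees the other, and the cop tries to reach the robber's vertex. A lost person or a drifting object does not try to escape, which leads to the variant in which the robber is *drunk* and follows a random walk. Kehagias and Prałat [9] studied this game. Komarov and Winkler [10] proved that one cop wins it in expected time at most $n+o(n)$ on every connected graph with $n$ vertices.

Simard, Desharnais and Laviolette [13] placed such games in a general probabilistic model with perfect information. They defined the number of cops required to win with probability $p$, with or without a deadline, and left its behaviour open. Their conclusion points to the problem behind this definition: how many searchers should be sent after a *hidden*, randomly moving object that must be found within $T$ turns? Planning the best route for even one searcher is the NP-hard Optimal Search Path problem [15], and the visible game has been used to bound its value [14]. The authors of [13] propose tight bounds on capture times, and games of imperfect information, as the next steps.

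The game with an invisible drunk robber was studied by Kehagias, Mitsche and Prałat [7, 8], who showed that optimal strategies exist and analysed several families of graphs. To our knowledge, the best general upper bound in terms of $n$ comes from the Hunter and Rabbit game. There, Adler et al. [1] gave a randomized strategy that captures any evader who does not see the hunter in expected time $O(n\log \operatorname{diam} G)$, and hence $O(n\log n)$. The logarithm is necessary against an evader who can jump [1, 2]. For a random walk, we know of no earlier superlinear lower bound.

This paper shows that neither $n$ nor $n\log n$ is the right order. One cop always captures the invisible drunk robber in expected time $O(n\log\log n)$, and on some graphs he can do no better. The same two proofs give the worst-case number of searchers up to a constant factor, for all deadlines $T\ge e^{2\sqrt{\log n}}$ and probabilities $p\le1-1/n$.

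Our strategy ends with a device from [1, 2]: the cop follows a tour at a random speed, and one computes the second moment of the number of meetings. On an arbitrary tour this loses a factor $\log n$. The new step is to construct a random tour of linear length on which the loss is only $\log\log n$. We use two published results, the low-stretch spanning trees of Elkin et al. [6] and the Carne–Varopoulos bound [4, 16]. The lower bound comes from an explicit recursive family of graphs.

Section 2 defines the game and states the results. Section 3 presents the cops' strategy, and Section 4 the graphs on which it cannot be improved. Section 5 concludes. A routine mixing estimate is proved in Appendix A.

## 2 The game with an invisible drunk robber

### 2.1 Definition of the game

All graphs are finite, simple and connected. We write $G=(V,E)$, $n=|V|$, and $d$ for the distance in $G$. Logarithms are natural unless a base is shown. Throughout, $n$ exceeds a suitable absolute constant, and all implied constants are absolute. A *route* is a sequence of vertices in which consecutive terms are equal or adjacent.

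**Definition 2.1.** The robber follows a Markov chain $X_0,X_1,\dots$ in which $X_{t+1}$ is uniform on the neighbourhood of $X_t$. A *strategy* for $k$ cops is a possibly random choice of $k$ routes, independent of the robber. The routes may start anywhere. A cop with route $c_1,c_2,\dots$ *meets* the robber in turn $t\geq1$ if $c_t\in\{X_{t-1},X_t\}$. The *capture time* $\tau$ is the first turn in which some cop meets her.

Thus the cops move first in each turn. They learn nothing before the capture, so they lose nothing by choosing their routes in advance.

The neighbourhood is closed in [13] and open in [7, 10]. Our proofs cover both conventions. We write $\deg v$ for the size of the chosen neighbourhood of $v$, and $P$ for the transition matrix. The chain is reversible, with stationary distribution $\pi(v)=\deg v/\operatorname{vol}G$, where $\operatorname{vol}G=\sum_v\deg v$.

**Definition 2.2.** Let $X_0$ be uniform on $V$. The *expected capture time* $\operatorname{ct}_k(G)$ is the infimum of $\mathbb E\tau$ over strategies for $k$ cops. The *$(p,T)$-cop number* $c_{p,T}(G)$ is the least $k$ for which some strategy has $\mathbb P(\tau\le T)\ge p$.

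The second parameter is that of [13], applied to an invisible robber.

**Example 2.3 (Regular graphs).** If $G$ is regular, every $X_t$ is uniform, so $\mathbb P(\tau\le T)\le 2kT/n$. This gives $\operatorname{ct}_k(G)=\Omega(n/k)$.

### 2.2 Capture time and number of cops

The two main theorems bound the probability that the robber is still free after $T$ turns. Set
$$\omega=e^{\sqrt{\log n}}.$$

**Theorem 2.4.** *There is a constant $\beta_1>0$ with the following property. On every connected graph with $n$ vertices, $n$ large, any number $k\ge1$ of cops have a strategy such that, for every distribution of $X_0$ and every integer $T\ge1$,*
$$\mathbb P(\tau>T)\le\max\left\{\exp\left(-\frac{\beta_1kT}{n\log\log n}\right),\ n^{-\lceil T/n\rceil}\right\}.$$

**Theorem 2.5.** *There is a constant $\beta_2$ such that, for every large $n$, some connected graph with $n$ vertices and maximum degree $O(\log^2n)$ has the following property. If $X_0$ is uniform, $1\le k\le n/\omega$ and $T\ge\omega$, then every strategy for $k$ cops satisfies*
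$$\mathbb P(\tau>T)\ge\exp\left(-\frac{\beta_2kT}{n\log\log n}\right).$$

Together they determine the worst case of both parameters.

**Corollary 2.6.** *Let the maxima below range over connected graphs with $n$ vertices, $n$ large.*

1. *If $1\le k\le n/\omega$, then*
$$\max_G\operatorname{ct}_k(G)=\Theta\left(\frac{n\log\log n}{k}\right).$$
2. *If $T\ge\omega^2$ and $0<p\le1-1/n$, then*
$$\max_G c_{p,T}(G)=\Theta\left(\left\lceil\frac{n\log\log n}{T}\log\frac1{1-p}\right\rceil\right).$$

*Proof.* Summing the bound of Theorem 2.4 over $T$ gives $\mathbb E\tau\le3+n\log\log n/(\beta_1k)$. Theorem 2.5 with $T=\lceil n\log\log n/k\rceil$ gives $\mathbb E\tau\ge e^{-2\beta_2}T$. This proves the first claim.

Let $\kappa$ be the expression inside the ceiling in the second claim. By Theorem 2.4, $\lceil\kappa/\beta_1\rceil$ cops suffice. Conversely, suppose $k\geq 1$ cops suffice on the graph of Theorem 2.5. If $k\le n/\omega$, that theorem gives $k\ge\kappa/\beta_2$. Otherwise $k>n/\omega\ge\kappa$, since $\kappa\le n\log n\log\log n/\omega^2$. ∎

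## 3 A strategy for the cops on any graph

The strategy uses only one property of the robber's trajectory.

**Definition 3.1.** A sequence of vertices $x_1,\dots,x_T$ is *$\Lambda$-diffusive* if $d(x_s,x_t)\le\Lambda\sqrt{t-s}$ for all $s<t$.

**Theorem 3.2.** *There is a constant $\beta_0>0$ with the following property. For every connected graph with $n$ vertices, $n$ large, and every $\Lambda\ge\log n$, there is a random route $c_1,\dots,c_n$ such that, for every $T\le n$ and every $\Lambda$-diffusive sequence $x_1,\dots,x_T$,*
$$\mathbb P(c_t=x_t\text{ for some }t\le T)\ge\frac{\beta_0T}{n\log\Lambda}.$$

The idea is as follows. It is easy to obtain order $T/n$ meetings in expectation. The difficulty is that they may come in large groups, with one further meeting at each of $\log n$ time scales. A diffusive robber stays in a region of diameter $r$ for nearly $r^2$ turns, whereas the cop crosses that region in $r$ turns. He can therefore afford to visit its pieces in random order. One such shuffle handles nearly all time scales between $r$ and $r^2$, so about $\log\log n$ shuffles suffice.

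We fix the parameters
$$A=\lceil\Lambda\log^4n\rceil,\qquad J=\lceil\log_2\log_2n\rceil,\qquad L_j=A^{2^j+4},\qquad r_j=L_j/A\quad(j\ge1),$$
and $r_0=1$. In each of the sequences $(r_j)$ and $(L_j)$, every term properly divides the next. Moreover,
$$\sqrt{L_{j+1}}=r_j/A\ \ (j\geq1),\qquad L_J\ge n,\qquad J/A\le1/48,\qquad J+\log A=O(\log\Lambda).\tag{1}$$

### 3.1 A tour of linear length

We first construct a tour that finishes each region before starting another, at all $J$ scales at once. Random nested partitions are a standard tool [3], and orders that respect them are related to the locality-sensitive orderings of [5]. What matters here is that the length is $O(n)$ rather than $O(nJ)$.

**Lemma 3.3.** *One can choose at random a route $z_0,\dots,z_M$ with $M\le40n$, a map $\sigma_0:V\to\{0,\dots,M\}$ with $z_{\sigma_0(v)}=v$, and partitions $\mathcal P_1,\dots,\mathcal P_J$ of $V$, each refining the next, so that the following hold. Here $I(C)$ denotes the smallest integer interval containing $\sigma_0(C)$.*

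1. *Every $C\in\mathcal P_j$ has diameter at most $2r_j$, and $z_i\in C$ for all $i\in I(C)$. In particular, the intervals $I(C)$, $C\in\mathcal P_j$, are disjoint.*
2. *Any two vertices $x,y$ lie in different parts of $\mathcal P_j$ with probability at most $d(x,y)\log^3n/r_j$.*

*Proof.* By Elkin, Emek, Spielman and Teng [6], $G$ has a random spanning tree $\mathcal T$ in which the ends of each edge of $G$ are at expected distance $O(\log^2n\log\log n)$. For large $n$, the triangle inequality gives
$$\mathbb E\,d_{\mathcal T}(x,y)\le\tfrac12d(x,y)\log^3n.\tag{2}$$
Root $\mathcal T$, and let $\mathcal T_v$ be the set of descendants of $v$. A vertex counts as its own ancestor and descendant.

*The partitions.* Choose $\xi$ uniformly in $\{0,\dots,r_J-1\}$, independently of $\mathcal T$. For $0\le j\le J$, call a vertex a *$j$-top* if it is the root or its depth is congruent to $\xi$ modulo $r_j$. Define $\mathcal P_j$ by grouping vertices according to their nearest ancestor that is a $j$-top. Thus $\mathcal P_0$ consists of singletons. Set $\mathcal P_{J+1}=\{V\}$.

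Each part $C$ consists of a vertex $\operatorname{top}(C)$ and all its descendants down to some depth. For $j\le J$, the parts of $\mathcal P_j$ have diameter at most $2r_j$. Given $\mathcal T$, each tree edge is cut by $\mathcal P_j$ with probability $1/r_j$. So $x$ and $y$ are separated with conditional probability at most $d_{\mathcal T}(x,y)/r_j$.

*The order.* Let every vertex with children select a child whose subtree has greatest height. The selected edges partition $V$ into vertical paths, called *long paths*. The *spine* of a part $C$ is its intersection with the long path through $\operatorname{top}(C)$. The spine has one vertex at every depth occurring in $C$. Let $\operatorname{bot}(C)$ be its lowest vertex.

Let $\prec$ be a depth-first preorder in which selected children are explored last. Inside each part of $\mathcal P_{j+1}$, order the parts of $\mathcal P_j$ by applying $\prec$ to their tops. Doing this for all $j$ gives a linear order on $V$ in which every part is an interval.

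Each part $C$ begins with $\operatorname{top}(C)$. We claim that it ends with $\operatorname{bot}(C)$. This is clear for singletons. For $C\in\mathcal P_{j+1}$, let $a$ be the lowest $j$-top on its spine. The vertices of $C$ after $a$ in $\prec$ are descendants of $a$. None of them is a $j$-top, since otherwise the spine vertex of the same depth would be one too. Hence the last part of $\mathcal P_j$ in $C$ has top $a$. Its spine ends at $\operatorname{bot}(C)$, and the claim follows by induction.

Form the route $z$ by joining consecutive vertices of the linear order by paths in $\mathcal T$. Let $\sigma_0(v)$ be the index at which $v$ is reached as an element of that order. Parts are subtrees, so property 1 holds.

*The length.* Each joining path goes from $\operatorname{bot}(C^-)$ to $\operatorname{top}(C^+)$, where, for some $0\le j\le J$, the parts $C^-,C^+\in\mathcal P_j$ are consecutive inside a part $C'\in\mathcal P_{j+1}$. Call such a path a *$j$-link*.

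Suppose a $j$-link steps down into $v$ from its parent. Then $v\in C'$, $\operatorname{top}(C^+)\in\mathcal T_v$ and $\operatorname{bot}(C^-)\notin\mathcal T_v$. Hence also $\operatorname{top}(C^-)\notin\mathcal T_v$. As $\mathcal T_v$ is an interval of $\prec$, the part $C^+$ is the first one in $C'$ whose top lies in $\mathcal T_v$. So at most one $j$-link steps down into $v$.

Call a vertex *$j$-costly* if it is off the spine of its part of $\mathcal P_j$ and has a $j$-top among its descendants. Suppose the vertex $v$ above is neither a $j$-top nor $j$-costly. Then it lies on the spine of its part $C\in\mathcal P_j$, so $\operatorname{bot}(C)\in\mathcal T_v$ and $C^-\ne C$. It follows that
$$\operatorname{top}(C)\prec\operatorname{top}(C^-)\prec\operatorname{top}(C^+).$$
Thus $\operatorname{top}(C^-)$ is a descendant of $\operatorname{top}(C)$ outside $C$, and so it is deeper than $v$. Its ancestor $v'$ at the depth of $v$ belongs to $C$ and differs from $v$. Hence $v'$ is $j$-costly. Also, $v'$ determines $v$, which is the spine vertex of the same part and depth.

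The number of downward steps in $j$-links is therefore at most the number of non-root $j$-tops plus twice the number of $j$-costly vertices. Summed over $j$, the expected number of non-root $j$-tops is at most $\sum_jn/r_j\le2n$.

Now consider a long path $Q$ with $\ell$ vertices. A $j$-costly vertex of $Q$ is off its spine, so $Q$ begins inside that vertex's part. The vertex is therefore among the first $r_j$ vertices of $Q$. Moreover, such a vertex can exist only if some depth on $Q$ is congruent to $\xi$ modulo $r_j$, because $Q$ reaches the greatest depth among its descendants. Summed over $j$, the expected number of $j$-costly vertices on $Q$ is thus at most
$$\sum_j\min(\ell,r_j)\min(1,\ell/r_j)=\sum_{r_j\le\ell}r_j+\sum_{r_j>\ell}\frac{\ell^2}{r_j}\le4\ell.$$
So the route has at most $2n+8n$ downward steps in expectation. It starts at the root, whence $\mathbb EM\le20n$.

Finally, condition on $M\le40n$, an event of probability at least $1/2$. This at most doubles the separation probabilities, so property 2 follows from (2). ∎

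### 3.2 Shuffling the tour

The next lemma says that the time the cop takes to go from one position of the robber to a later one is rarely comparable to the time she takes.

**Lemma 3.4.** *One can choose at random a route $y_0,\dots,y_{80n}$ and a map $\theta:V\to\{0,\dots,80n\}$ with $y_{\theta(v)}=v$, so that the following holds. For any $U\le n$ and any fixed vertices $x,x_1,\dots,x_U$ with $d(x,x_u)\le\Lambda\sqrt u$,*
$$\sum_{u=1}^U\frac1u\,\mathbb P\left(\frac u3\le\theta(x_u)-\theta(x)\le u\right)=O(\log\Lambda).\tag{3}$$

*Proof. Construction.* Start from Lemma 3.3. A *$j$-block* is an integer interval $[aL_j,(a+1)L_j)$ with $a\in\mathbb Z$. For $1\le j\le J$, define a random permutation $\rho_j$ of $\{0,\dots,M\}$ as follows. For each $C\in\mathcal P_j$, permute uniformly the $j$-blocks contained in $I(C)$, moving each block by a translation. Fix all other indices. Given the output of Lemma 3.3, these choices are independent. Set
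$$\sigma_j=\rho_j\circ\sigma_{j-1},\qquad z^0=z,\qquad z^j_{\rho_j(i)}=z^{j-1}_i.$$
Then $z^j_{\sigma_j(v)}=v$ for every $v$.

For $l\le j$, the permutation $\rho_l$ preserves each interval $I(C)$ with $C\in\mathcal P_j$. Thus both $z^{j-1}_i$ and $z^j_i$ belong to $C$ when $i\in I(C)$, and they coincide outside these intervals. In particular, $d(z^{j-1}_i,z^j_i)\le2r_j$ for every $i$. By induction on $j$,
$$d(z^j_{i-1},z^j_i)\le1+\sum_{1\le l\le j:\ L_l\mid i}4r_l.\tag{4}$$
Indeed, if $L_j\mid i$, we apply the triangle inequality. Otherwise $i-1$ and $i$ are in the same $j$-block. They are then the images of consecutive indices $i'-1,i'$ with $i'\equiv i\pmod{L_j}$, and the previous bound carries over.

Define
$$\Phi(i)=i+\sum_{l=1}^J4r_l\lfloor i/L_l\rfloor.$$
By (1), $\Phi(i)\le2i$. By (4), there is a route $y$ with $y_{\Phi(i)}=z^J_i$ for all $i$. Extend it to index $80n$ by standing still, and let $\theta=\Phi\circ\sigma_J$.

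*Reduction to one level.* Call $u$ *exceptional* if $u\le24L_1$, or if $u$ lies in $[L_j/2,24L_j]\cup[4r_j,96r_j]$ for some $1\le j\le J$. The sum of $1/u$ over exceptional $u$ is $O(\log A+J)=O(\log\Lambda)$. Every other $u\le n$ satisfies
$$24L_j<u<L_{j+1}/2\tag{5}$$
for a unique $j$ with $1\le j<J$. Fix such a $u$, and write $\Delta_l=\sigma_l(x_u)-\sigma_l(x)$.

Suppose the event in (3) occurs. Then $0<\Delta_J\le u$, and
$$\theta(x_u)-\theta(x)=\Delta_J+\sum_{l=1}^J4r_l\nu_l$$
with integers $0\le\nu_l\le u/L_l+1$. If $4r_l>u$, then $\nu_l=0$. For every other $l$ we have $4r_l<u/24$, since $u$ is not exceptional. The last sum is therefore at most $4Ju/A+u/12\le u/6$, and so $\Delta_J\ge u/6$.

The permutations after $\rho_j$ preserve residues modulo $L_{j+1}$. Hence the event in (3) implies the event
$$F_u:\qquad \Delta_j\bmod L_{j+1}\in[u/6,u].$$
Write $\|a\|$ for the distance from $a$ to the nearest multiple of $L_{j+1}$. By (5), $F_u$ implies $u/6\le\|\Delta_j\|\le u$.

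By Lemma 3.3 and (1), the partition $\mathcal P_j$ separates $x$ from $x_u$ with probability at most
$$\Lambda\sqrt{L_{j+1}}\,\frac{\log^3n}{r_j}\le\frac1{\log n}.$$
These separation events contribute $O(1)$ to (3) in total.

*The estimate at level $j$.* Condition on the output of Lemma 3.3. Let $C\in\mathcal P_j$ contain $x$, and put $h=|I(C)|$. We claim that, if $x_u\in C$, the conditional probability of $F_u$ is at most
$$\frac{4u}{h}\,\mathbf 1[u\le6h]+\frac{4u}{L_{j+1}}+\mathbf 1\big[\|h\|/2\le u\le12\|h\|\big].\tag{6}$$
If $u>6h$, then $|\Delta_j|<u/6$ and $F_u$ is impossible. If $h/4\le u\le6h$, the first term is at least $1$. So assume $h>4u$. By (5), the number $m$ of $j$-blocks contained in $I(C)$ satisfies
$$\frac h{2L_j}\le m-1<m\le\frac h{L_j}.$$
Condition also on $\sigma_{j-1}$, and consider the $j$-blocks containing $\sigma_{j-1}(x)$ and $\sigma_{j-1}(x_u)$. There are three cases.

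1. *The blocks are equal.* Then $|\Delta_j|<L_j<u/6$, so $F_u$ fails.

2. *They differ, and neither is contained in $I(C)$.* They lie at opposite ends of $I(C)$ and do not move, so $h-2L_j\le|\Delta_j|\le h$. Hence $\|\Delta_j\|$ and $\|h\|$ differ by at most $2L_j<u/12$. If $F_u$ holds, the last indicator in (6) equals $1$.

3. *They differ, and at least one is contained in $I(C)$.* Choose one that is, and condition on the image of the other. Then $\Delta_j$ is uniform on at least $m-1$ terms of an $m$-term arithmetic progression with difference $L_j$. Among any $L_{j+1}/L_j$ consecutive terms, at most $u/L_j+1\le2u/L_j$ have residue in $[0,u]$ modulo $L_{j+1}$. So $F_u$ has probability at most
$$\frac{(2u/L_j)(h/L_{j+1}+1)}{h/(2L_j)}=\frac{4u}{L_{j+1}}+\frac{4u}h.$$

This proves (6). For fixed $j$, the number $h$ does not depend on $u$. Dividing (6) by $u$ and summing over $u<L_{j+1}$ gives $O(1)$, whatever the value of $h$. The levels therefore contribute $O(J)=O(\log\Lambda)$ to (3). ∎

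### 3.3 Capturing the robber

We now run along the shuffled tour with a random speed and a random starting point, as in [1, 2].

*Proof of Theorem 3.2.* Take $y$ and $\theta$ from Lemma 3.4, and extend $y$ to all integer indices by repeating its end vertices. Independently, choose real numbers $\lambda\in[1/2,1]$ and $\zeta\in[-n,81n]$ uniformly. Since $\lambda\le1$, the sequence
$$c_t=y_{\lfloor\zeta+\lambda t\rfloor}$$
is a route.

Let $E_t$ be the event $\lfloor\zeta+\lambda t\rfloor=\theta(x_t)$, which implies $c_t=x_t$. Let $Z$ count the $t\le T$ for which $E_t$ occurs. Given $\theta$ and $\lambda$, each $E_t$ has probability exactly $1/(82n)$. Thus $\mathbb EZ=T/(82n)$.

Let $u=t-s\ge3$ and $\delta=\theta(x_t)-\theta(x_s)$. If $E_s$ and $E_t$ both occur, then $|\lambda u-\delta|<1$. As $\delta$ is an integer, this requires $u/3\le\delta\le u$. Given $\theta$, the inequality $|\lambda u-\delta|<1$ has probability at most $4/u$. Therefore
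$$\mathbb P(E_s\cap E_{s+u})\le\frac1{82n}\cdot\frac4u\,\mathbb P\left(\frac u3\le\theta(x_{s+u})-\theta(x_s)\le u\right).$$
For $u=1,2$ we use the bound $1/(82n)$. Lemma 3.4, applied for each $s$, now gives $\mathbb EZ^2=O(\log\Lambda)\,\mathbb EZ$. The theorem follows from $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

*Proof of Theorem 2.4.* Consider a Markov chain that is reversible with respect to a positive measure $\pi$ and moves at most one edge per step. The Carne–Varopoulos bound [4, 16] states that
$$P^t(x,y)\le2\sqrt{\frac{\pi(y)}{\pi(x)}}\exp\left(-\frac{d(x,y)^2}{2t}\right).\tag{7}$$
For the drunk robber, $\pi(y)/\pi(x)\le n$. Take $\Lambda=4\log n$, and apply a union bound over pairs of times and end vertices. From any starting distribution, $n$ consecutive positions of the robber fail to be $\Lambda$-diffusive with probability at most
$$2n^{7/2}e^{-\Lambda^2/2}\le\eta:=n^{-4}.$$

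The cops alternate phases of $n$ turns. In a *search phase*, each cop follows a fresh independent copy of the route of Theorem 3.2. In the following phase, he walks to the start of his next route. We count only meetings $c_t=X_t$ in search phases.

Put $\alpha=\beta_0k/(2n\log\Lambda)$. Given the robber's trajectory, the cops succeed independently. Condition on her past and on the routes of earlier search phases. The first $T\le n$ turns of a search phase then fail with probability at most
$$\eta+(1-\eta)e^{-2\alpha T}\le\max\{e^{-\alpha T},n^{-3}\}.$$
Here we used $\eta+(1-\eta)a^2\le\max\{a,2\eta\}$ for $a\in[0,1]$. For $a\ge2\eta$, this follows from the identity $a-\eta-(1-\eta)a^2=(1-a)((1-\eta)a-\eta)$. For smaller $a$, it follows by monotonicity.

This settles $T\le n$. If $T>n$, the number $R$ of completed search phases satisfies $3R\ge\lceil T/n\rceil$. Hence
$$\mathbb P(\tau>T)\le\max\{e^{-\alpha nR},n^{-3R}\}\le\max\{e^{-\alpha T/3},n^{-\lceil T/n\rceil}\}.$$
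Since $\log\Lambda=O(\log\log n)$, the theorem follows. ∎

### 3.4 Example: weighted walks and the defending robber

A searcher may overlook an object on his own vertex. This is modelled in [13, 14] by the Drunk Defending Robber. Our upper bound extends to that setting, and to weighted walks.

**Proposition 3.5.** *Let the robber follow a Markov chain that moves at most one edge per step and is reversible with respect to a positive measure $\pi$ with $\max\pi/\min\pi\le n^{\log n}$. Suppose that a cop who shares a vertex $v$ with her at the end of a turn captures her with probability $p(v)>0$, independently of everything else. Then the bound of Theorem 2.4 holds with $n$ replaced by*
$$n'=\sum_{v\in V}\lceil1/p(v)\rceil,$$
*for a suitable absolute constant $\beta_1>0$. The strategy does not depend on the chain.*

*Proof.* Form a graph $G'$ with $n'$ vertices by replacing each $v$ with a clique of size $\lceil1/p(v)\rceil$, and each edge with a complete bipartite graph. Let $\Lambda=4\log n'$. Each cop follows the projection to $G$ of the route given by Theorem 3.2 for $G'$ and $\Lambda+1$.

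Fix a $\Lambda$-diffusive trajectory in $G$, and lift each of its terms to a uniform vertex of its clique, independently. Every lift is $(\Lambda+1)$-diffusive. Given the cop's route, the meetings in $G$ lift to meetings in $G'$ independently, each with probability at most $p(v)$ at a vertex $v$. So this cop captures the robber within $T\le n'$ turns with probability at least $\beta_0T/(n'\log(\Lambda+1))$.

By (7), $n'$ consecutive positions fail to be $\Lambda$-diffusive with probability at most $2(n')^3e^{(\log^2n-\Lambda^2)/2}\le(n')^{-4}$. The proof of Theorem 2.4 now applies with phases of $n'$ turns. ∎

## 4 A concrete family of hard graphs

### 4.1 Definition of the graphs

**Definition 4.1.** Let $H$ be a rooted graph, $b\ge1$ an integer and $m\ge2$ a power of two. An *$(m,b)$-extension* of $H$ is built from $m$ disjoint copies of $H$ and a hypercube with $m$ vertices, called *ports*. Each port is joined to the root of its own copy by a new path with at least $b$ edges. A port, its path and its copy form a *branch*. One port is chosen as the new root.

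Let $b_0$ be the power of two in $[\log^2n,2\log^2n)$, and set $b_{j+1}=b_j^6$. Let $K$ be the largest integer with $b_K^7\le\omega$. Since $\log b_j=6^j\log b_0$, we have
$$K=\Theta(\log\log n).$$

Let $G_0$ be a clique on $b_0$ vertices together with one pendant vertex, which is the root. For $0\le j<K$, let $G_{j+1}$ be the $(b_j^5,b_j)$-extension of $G_j$ whose paths have exactly $b_j$ edges. Vertices in copies of the initial clique are *clique vertices*. By induction, for $j\le K$, the graph $G_j$ has $b_j$ clique vertices and
$$|G_j|=(j+1+1/b_0)\,b_j$$
vertices in all.

One more extension gives exactly $n$ vertices. Let $m$ be the largest power of two with $m(|G_K|+b_K)\le n$. Let $G_{K+1}$ be an $(m,b_K)$-extension of $G_K$ with $n$ vertices, in which every branch has $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ vertices. This is the graph of Theorem 2.5.

We record two properties of the construction.

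1. For $0\le j\le K$, each branch of $G_{j+1}$ has at most $2(K+3)b_j$ vertices.
2. In all these graphs, clique vertices satisfy $b_0-1\le\deg v\le b_0+1$. Every other vertex satisfies $\deg v\le D:=\log_2n+3$, and $D\le b_0$.

Here is the intuition. Most vertices lie on paths, but the robber spends nearly all her time in cliques. A cop who has paid $b_j$ turns to enter a copy of $G_j$ would like to stay there for a long time. Yet the robber mixes inside that copy much faster than he can explore it. His chance of success therefore grows like $1-e^{-x}$ rather than linearly in his effort $x$, as in the survival recursion of a Poisson branching process. Short visits waste travel and long visits waste search. Over $K$ levels this costs a factor $K^2$, while the paths multiply the number of vertices only by order $K$.

### 4.2 Cutting time into windows

Set $\epsilon=(\log n)^{-1/2}$. Then $\epsilon K^2\to0$, and we may assume $\epsilon\le1/5$. The following estimate is proved in Appendix A.

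**Lemma 4.2.** *Let $0\le j\le K$ and $w=b_j^5$. The walk on $G_{j+1}$ satisfies*
$$P^w(u,v)\le(1+\epsilon)\pi(v)\qquad\text{for all }u,v.\tag{8}$$

Windows of $w$ turns thus behave almost independently. We make this precise by the conditioning argument familiar from the Lovász Local Lemma. We let all players continue moving after a meeting.

**Lemma 4.3.** *Suppose (8) holds, and fix the cops' routes. Let $B_i$ be the event that a meeting occurs in one of the turns $(i-1)w+1,\dots,iw$. Suppose every $B_i$ has probability at most $q\le\epsilon/2$ when $X_0\sim\pi$. Then, for every initial distribution with $\mathbb P(B_1)\le\epsilon$ and every $T\geq1$,*
$$\mathbb P(\tau>T)\ge(1-\mathbb P(B_1))\exp\big(-(1+5\epsilon)qT/w\big).$$

*Proof.* Let $S_i$ be the event that none of $B_1,\dots,B_i$ occurs, with $S_0$ certain. We show by induction that $\mathbb P(S_i)\ge(1-\epsilon)\mathbb P(S_{i-1})$. This holds for $i=1$ by assumption.

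For $i\ge2$, the event $S_{i-2}$ is determined by the walk up to time $(i-2)w$, while $B_i$ depends only on the walk from time $(i-1)w$ on. The Markov property, (8) and the induction hypothesis give
$$\mathbb P(B_i\cap S_{i-1})\le\mathbb P(B_i\cap S_{i-2})\le(1+\epsilon)q\,\mathbb P(S_{i-2})\le(1+3\epsilon)q\,\mathbb P(S_{i-1}).$$
Since $(1+3\epsilon)q\le\epsilon$, the induction continues. Using $1-a\ge e^{-a/(1-\epsilon)}$ for $0\le a\le\epsilon$, we also obtain
$$\mathbb P(S_i)\ge e^{-(1+5\epsilon)q}\,\mathbb P(S_{i-1}).$$
Multiply these inequalities for $2\le i\le\lceil T/w\rceil$. ∎

### 4.3 A recursion for the capture probability

Let $f_j(T)$ be the greatest probability with which one cop captures the robber on $G_j$ within $T$ turns, when $X_0$ has the stationary distribution of $G_j$. Put $a_j=8/(j+1)^2$. Our aim is the bound
$$f_j(T)\le a_j\left(1+\frac T{b_j}\right)\qquad\text{for all }T\ge1.\tag{9}$$
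At the next level, the constant term in (9) is paid for by the time spent travelling between copies.

**Lemma 4.4.** *Suppose (9) holds for some $0\le j\le K$. Let $m$ be the number of branches of $G_{j+1}$, and let $w=b_j^5$. Then*
$$f_{j+1}(w)\le(1+\epsilon)\frac{a_jw}{mb_j}.$$

*Proof.* Fix a route of $w$ turns. List the turns in which the cop is in a copy of $G_j$, and split this list into maximal runs belonging to the same copy. The $i$th run spans an interval $[s_i,t_i]$ of $T_i$ turns. Between two runs the cop travels from one copy to another, spending at least $b_j$ turns outside these intervals. Hence
$$\sum_i(T_i+b_j)\le w+b_j.\tag{10}$$
During $[s_i,t_i]$, replace every position outside the corresponding copy by its root. The result is a route in that copy, since only its root has a neighbour outside it.

A meeting implies one of the following three events.

1. *A meeting occurs outside all copies.* By stationarity, this has probability at most $2wD/\operatorname{vol}G_{j+1}$.

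2. *For some $i$, the robber visits the root of the copy of run $i$ at a time in $[s_i-1,t_i]$.* Since $\sum_i(T_i+1)\le2w$, this also has probability at most $2wD/\operatorname{vol}G_{j+1}$.

3. *For some $i$, the robber stays in that copy and avoids its root throughout $[s_i-1,t_i]$, and she meets the modified route.* Non-root vertices have the same degrees in $G_j$ as in $G_{j+1}$. So the stationary probability of each such trajectory in $G_{j+1}$ is its stationary probability in $G_j$ multiplied by $\operatorname{vol}G_j/\operatorname{vol}G_{j+1}\le1/m$. This event therefore has probability at most $\sum_if_j(T_i)/m$.

We have $\operatorname{vol}G_{j+1}\ge mb_j(b_0-1)$. With (9) and (10), this gives
$$f_{j+1}(w)\le\frac{a_jw}{mb_j}\left(1+\frac{b_j}w+\frac{4D}{a_j(b_0-1)}\right).$$
The last two terms in the parentheses add up to $O(K^2/\log n)$, which is at most $\epsilon$ for large $n$. ∎

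**Proposition 4.5.** *Inequality (9) holds for every $0\le j\le K$.*

*Proof.* We use induction on $j$.

*Base case.* The bound is trivial, since $a_0=8$.

*Induction step.* Assume (9) for some $j<K$. In $G_{j+1}$ we have $m=w=b_j^5$. By Lemmas 4.2 and 4.4, we may apply Lemma 4.3 with $q=(1+\epsilon)a_j/b_j\le\epsilon/2$. Write $x=a_jT/b_{j+1}$, so that $qT/w=(1+\epsilon)x$. Then
$$1-f_{j+1}(T)\ge(1-\epsilon)e^{-(1+7\epsilon)x}\ge e^{-x}-7\epsilon xe^{-x}-\epsilon\ge e^{-x}-4\epsilon.$$

For $0<\mu\le1$, the maximum of $1-e^{-x}-\mu x$ over $x\ge0$ is
$$1-\mu+\mu\log\mu\le(1-\mu)^2.$$
Take $\mu=a_{j+1}/a_j=\big(\frac{j+1}{j+2}\big)^2$. Then $(1-\mu)^2\le4/(j+2)^2=a_{j+1}/2$. We also have $4\epsilon\le a_{j+1}/2$, because $\epsilon K^2\to0$. Therefore
$$f_{j+1}(T)\le\mu x+(1-\mu)^2+4\epsilon\le a_{j+1}\left(1+\frac T{b_{j+1}}\right).\qquad∎$$

*Proof of Theorem 2.5.* By averaging, it suffices to consider deterministic routes on $G_{K+1}$. Let $w=b_K^5$. The number of branches satisfies $mb_K\ge n/(2(K+3))$. Apply Proposition 4.5, Lemma 4.4 and a union bound over the cops. Under the stationary distribution, each window contains a meeting with probability at most
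$$k\cdot\frac{2a_Kw}{mb_K}\le\frac{100kw}{Kn}=:q.$$
Since $k\le n/\omega\le n/b_K^7$, we have $q\le100/b_K^2$.

The uniform distribution is at most $(b_0+1)\pi$ at every vertex. So, for a uniform start,
$$\mathbb P(B_1)\le(b_0+1)q\le\epsilon/2.$$
Finally, $T\ge\omega$ gives $T/w\ge b_K^2\ge b_0+1$. Lemmas 4.2 and 4.3 now yield
$$\mathbb P(\tau>T)\ge\exp\left(-2(b_0+1)q-\frac{2qT}w\right)\ge\exp\left(-\frac{4qT}w\right)=\exp\left(-\frac{400kT}{Kn}\right).$$
As $K=\Theta(\log\log n)$, the theorem follows. ∎

## 5 Conclusion

The worst-case expected time for one cop to capture an invisible drunk robber is $\Theta(n\log\log n)$. In particular, the linear bound of Komarov and Winkler fails without visibility. For a randomly walking object, Corollary 2.6 answers the worst-case form of the question raised in [13] about the number of searchers. The answer holds up to a constant factor, for $T\ge e^{2\sqrt{\log n}}$ and $p\le1-1/n$. The searchers need neither to coordinate their routes nor to know where the object started.

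Two questions remain. First, our hard graphs use unequal degrees to keep the robber in the cliques, and we do not know whether linear time suffices on regular graphs or on graphs of bounded degree. Second, Theorem 2.4 holds for every deadline, but we have not determined the worst-case number of searchers when $T$ is very small, for example polylogarithmic in $n$.

## Appendix A. Mixing of the robber's walk

We prove Lemma 4.2 by the usual path method. Let $s=2(K+3)b_j$, which bounds the number of vertices in a branch of $G_{j+1}$. For a real function $g$ on the vertices, write
$$\mathcal E^\pm=\sum_{uv\in E(G_{j+1})}(g(u)\pm g(v))^2,$$
and let $\mathcal E^\pm_B$ be the same sum over the edges of a branch $B$. For the inner product with weights $\deg v$, both neighbourhood conventions give
$$\langle g,(I-P)g\rangle=\mathcal E^-,\qquad\langle g,(I+P)g\rangle\ge\mathcal E^+.$$

Let $\bar g$ be the mean of $g$ over the ports. The combinatorial Laplacian of a hypercube has smallest positive eigenvalue $2$. Hence the sum of $(g(a)-\bar g)^2$ over the ports $a$ is at most half the hypercube's contribution to $\mathcal E^-$. If $v$ lies in the branch $B$ with port $a$, the Cauchy–Schwarz inequality along a path gives $(g(v)-g(a))^2\le s\mathcal E^-_B$. Summing over the vertices, we obtain
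$$\sum_v(g(v)-\bar g)^2\le2s^2\mathcal E^-.\tag{11}$$

Every branch contains a triangle. Each $v\in B$ therefore lies on a closed walk in $B$ of odd length at most $2s$ that uses each edge at most twice. The alternating sum of $g(u)+g(u')$ over its successive edges $uu'$ equals $2g(v)$. The Cauchy–Schwarz inequality gives $g(v)^2\le s\mathcal E^+_B$, and so
$$\sum_vg(v)^2\le s^2\mathcal E^+.\tag{12}$$

All degrees are at most $b_0+1$. By (11), (12) and the variational characterization of eigenvalues, every eigenvalue of $P$ other than $1$ has absolute value at most $1-\gamma$, where
$$\gamma=\frac1{2(b_0+1)s^2}\ge b_j^{-4}.$$
The last inequality holds for large $n$, because $b_j\ge b_0$ and $K^2=o(b_0)$. Since $\min\pi\ge n^{-2}$ and $w=b_j^5$, the spectral expansion of $P^w$ gives
$$\left|\frac{P^w(u,v)}{\pi(v)}-1\right|\le\frac{(1-\gamma)^w}{\min\pi}\le n^2e^{-b_j}\le n^2e^{-\log^2n}\le\epsilon.\qquad∎$$
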